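# THE COMPUTATIONAL COMPLEXITY OF RECURSIVE RISK-SHARING CONTRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving the planner's problem of risk sharing with limited enforcement and capital, whose recursive formulation carries one co-state per agent. Utility is CRRA with a fixed rational risk aversion above one, the outside option is autarky, and the technology is smooth and concave. Let $H$ bound the range of the data, including endowments, joint output per head, their reciprocals, and $1/(1-\beta)$. For fixed $H$ there is no curse of dimensionality. With $N$ agents and any finite number of exogenous states, a simulation algorithm evaluates the value and policy functions to root-mean-square error $\varepsilon$ in $N\log N$ times a polynomial in $1/\varepsilon$ operations. The degree of the polynomial depends on $H$. If $H$ may grow polynomially with the description of the economy, approximating the value to inverse-polynomial accuracy is PSPACE-complete *for every fixed rational discount factor, however small*. Unless PSPACE = MA, some of these economies have no contract of polynomial size that attains such accuracy, whatever state variables it uses.

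JEL classification: C61, C63, D86

Key words: Recursive contracts, limited enforcement, curse of dimensionality, multilevel Monte Carlo, interactive proofs.

## 1 Introduction

Contracts that the parties are free to abandon are commonly computed with the method of Marcet and Marimon (2019). The multipliers of past participation constraints are added to the Pareto weights, and the updated weights serve as a co-state. Much of the appeal of this method is computational, but the theory does not say how much computation it requires. With $N$ agents, a grid for the co-state has exponentially many points. With idiosyncratic income risk, the number of exogenous states is exponential as well. Ligon, Thomas and Worrall (2002), for example, replace a village by one household facing the rest of the village.

Experience with the Bellman equation suggests that more state variables make a problem hard and that heavy discounting makes it easy. In this paper we show that both suggestions fail in the leading example of the theory, risk sharing with limited enforcement and capital. We assume CRRA utility with rational risk aversion above one, autarky as the outside option, and a smooth concave technology with positive joint output. A single number $H$, defined in Section 3.1, bounds the range of the data.

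We first show that dimension alone causes no explosion. For fixed $H$, the value and policy functions can be evaluated by simulation at a cost that is nearly linear in $N$, polynomial in the inverse accuracy, and independent of the number of exogenous states (Theorem 1). All the assumptions are on primitives.

We then show that discounting gives no protection. When $H$ is polynomially large, approximating the value to within $1/H$ is PSPACE-complete for every fixed rational $\beta\in(0,1)$ (Theorem 2). That is, it is as hard as any problem that can be solved with polynomial memory. Forward-looking constraints are essential here. Without them, a program of size $n$ with a fixed discount factor and polynomially bounded returns can be cut off after $O(\log n)$ periods.

Finally, a different choice of state variables cannot remove this obstacle. Unless PSPACE = MA, an equality that would collapse the polynomial hierarchy, contracts of inverse-polynomial accuracy cannot always be written as circuits of polynomial size (Theorem 3). This covers rules based on multipliers, on promised utilities, and on neural networks.

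Section 2 presents the model and the ideas. The results are in Sections 3 and 4, with most proofs in the Appendix. Section 5 discusses earlier work and Section 6 concludes.

## 2 Formulating risk sharing as a computational problem

There are $N$ agents, one good and a Markov shock $s_t$. Agent $j$ has endowment $y_t^j=y^j(s_t)$. For vectors in $R^N$, products, powers and the utility function $u$ act coordinate by coordinate. We write $\langle a\rangle=N^{-1}\sum_j a^j$ and $|a|=\langle a^2\rangle^{1/2}$, and we take gradients with respect to the inner product $\langle ab\rangle$.

Capital per head is $k_t$. Joint output per head, including undepreciated capital, is $x_t$. The planner solves

$$\mathbf{PP}_\mu:\qquad W(x,\mu,s)=\sup\ \langle\mu w_0\rangle \tag{1}$$

$$\text{s.t.}\quad \langle c_t\rangle+k_{t+1}\le\langle y_t\rangle+x_t,\qquad x_{t+1}=F(k_{t+1},s_{t+1}),\qquad 0\le k_{t+1}\le\bar k, \tag{2}$$

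$$w_t\equiv \mathrm E_t\sum_{i\ge0}\beta^i\,[u(c_{t+i})-u(y_{t+i})]\ \ge 0, \tag{3}$$

given $(x_0,s_0)=(x,s)$. Consumption is positive, and the constraints apply at every history of positive probability. This is Example 1 of Marcet and Marimon (2019), with utilities measured as surpluses over autarky. Related models are studied by Kocherlakota (1996) and Kehoe and Perri (2002).

Let $\gamma_t\ge0$ be multipliers on (3), and put $\mu_0=\mu$ and $\mu_{t+1}=\mu_t+\gamma_t$. Exchanging the order of summation gives the identity on which the multiplier method rests:

$$\langle\mu w_0\rangle+\mathrm E\sum_t\beta^t\langle\gamma_tw_t\rangle=\mathrm E\sum_t\beta^t\big\langle\mu_{t+1}[u(c_t)-u(y_t)]\big\rangle. \tag{4}$$

The *policy function* maps $(x,\mu,s)$ to the optimal $(c_0,k_1,\mu_1)$.

### 2.1 An intuitive argument

To find the policy at one state there is no need to tabulate $W$. It is enough to solve a one-period saddle-point problem by gradient steps, and each step needs only the expected gradient of next period's value function. Averaging estimates a vector at a rate that does not depend on its dimension. Naive nesting of these averages would multiply the cost by a power of $1/\varepsilon$ in every period. We arrange that it is multiplied by a constant. This works because the one-period problem is well conditioned uniformly in $N$ and in the horizon.

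The number of periods that matter, however, is not governed by $\beta$. Suppose that two large groups have alternating endowments, and that the marginal utility of the poorer group is $1/\beta$ times that of the richer. The richer group is then willing to lend at zero interest. Goods available at date $T$ can repay a loan made at $T-1$, whose proceeds repay a loan made at $T-2$, and so on back to date zero. Along this chain $\mu_t$ grows like $\beta^{-t}$ and cancels the discounting in (4).

We use the resulting long horizon to run an interactive proof. Shocks are the verifier's random questions, and small differences between Pareto weights are the prover's answers. Investment opportunities check that the answers are consistent. Old weights quickly become negligible beside new ones, so the record of the questions is copied to new agents in every period.

## 3 The cost of solving $\mathbf{PP}_\mu$

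### 3.1 Assumptions about $\mathbf{PP}_\mu$

**A1.** $\{s_t\}$ is a Markov chain on a finite set $S$.

**A2.** $u(c)=c^{1-\sigma}/(1-\sigma)$, where $\sigma>1$ is a fixed rational number.

**A3.** $F(\cdot,s)$ is nondecreasing, concave and twice continuously differentiable.

**A4.** The data have *range* $H$, an integer $H\ge2$. This means that $y^j$, $F$ and $x$ take values in $[1/H,H]$, that $\bar k$, $F_k$, $|F_{kk}|$ and $1/(1-\beta)$ are at most $H$, and that the initial weights lie in $[1,H]^N$.

The bound $F\ge1/H$ is a strict interiority condition. The case $\bar k=0$ is an exchange economy with a jointly owned endowment.

In this section and in Appendices A and B, $C$ denotes numbers, not always the same, between $1$ and $H^a$, where $a$ depends only on $\sigma$. They never depend on $N$, on $S$ or on the horizon.

### 3.2 A well-conditioned functional equation

Let $M=H|u(1/H)|$. Fix a rational $\underline c\in[1/C,1/H]$ with $u(\underline c)\le-M$, and an integer $\Gamma$ with $(H/\underline c)^\sigma\le\Gamma\le C$. The convex set

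$$\mathcal D=\{\nu\in[1,\Gamma^2]^N:\ \max_j\nu^j\le\Gamma\min_j\nu^j\}$$

contains the initial weights.

Let $W_T$ be the value when the economy ends after $T$ periods, with the sums in (3) truncated accordingly. Let $\omega_T(x,\mu,s)$ be the optimal $w_0$, and let $p_T(x,\mu,s)$ be the multiplier on the first resource constraint. For $T=0$ all three vanish.

Fix $(x,\mu,s)$ with $\mu\in\mathcal D$ and $\min_j\mu^j=1$. Consider weights $\nu\in\mathcal D_\mu=\{\nu\in\mathcal D:\nu\ge\mu\}$ and investments $k\in I=[0,\min\{\bar k,\ x+\langle y\rangle-\underline c\}]$. Define

$$c(\nu,k)=(x+\langle y\rangle-k)\,\nu^{1/\sigma}/\langle\nu^{1/\sigma}\rangle,$$

$$\Phi(\nu,k)=\big\langle\nu[u(c(\nu,k))-u(y)]\big\rangle+\beta\,\mathrm E[W_T(F(k,s'),\nu,s')\mid s],\qquad J(\nu)=\max_{k\in I}\Phi(\nu,k).$$

Here $c(\nu,k)$ is the best division of current consumption under the weights $\nu$. The quantity $P(\nu,k)=\nu^ju'(c^j(\nu,k))$ is the same for all $j$. Put

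$$\Phi_\nu=u(c(\nu,k))-u(y)+\beta\,\mathrm E[\omega_T\mid s],\qquad \Phi_k=-P(\nu,k)+\beta\,\mathrm E[p_TF_k\mid s], \tag{5}$$

with $\omega_T$ and $p_T$ evaluated at $(F(k,s'),\nu,s')$.

**Proposition 1 (Uniform regularity).** Assume **A1**–**A4**.

*i)* The value and the policy of the $T$-period problem differ from those of $\mathbf{PP}_\mu$ by at most $C(1-1/C)^T$.

*ii)* On $[1/H,H]\times\mathcal D$, the functions $\omega_T$ and $p_T$ are bounded by $C$ and $C$-Lipschitz in $(x,\mu)$. They are, respectively, a subgradient of $W_T$ in $\mu$ and its derivative in $x$.

*iii)* If $\min_j\mu^j=1$, the policy of the $(T+1)$-period problem satisfies $\mu_1\in\mathcal D_\mu$, $k_1\in\arg\max_I\Phi(\mu_1,\cdot)$ and

$$J(\nu)\ge J(\mu_1)+|\nu-\mu_1|^2/C\qquad\text{for all }\nu\in\mathcal D_\mu. \tag{6}$$

Moreover, $c_0=c(\mu_1,k_1)$, $\omega_{T+1}=\Phi_\nu(\mu_1,k_1)$ and $p_{T+1}=P(\mu_1,k_1)$.

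**Proof:** See Appendix A.

The function $J$ is homogeneous of degree one, so it is not strongly convex. Inequality (6) is the substitute that we need.

### 3.3 The absence of a curse of dimensionality

The algorithm has access to a simulator that, given $s$, draws $s'$ and reports the endowments. An *operation* is an arithmetic operation, a comparison, or an evaluation of a power, of $F$ or of $F_k$. A *unit of work* is one draw together with $N\log(2N)$ operations.

**Theorem 1 (Tractability for fixed range).** Assume **A1**–**A4**. There is a randomized algorithm that, given $(x,\mu,s)$ and $\varepsilon\in(0,1]$, returns $W(x,\mu,s)$ and $(c_0,k_1,\mu_1)$ with root-mean-square error at most $\varepsilon$. Vectors are measured in the norm $|\cdot|$. The algorithm uses at most

$$(2/\varepsilon)^{H^a}$$

units of work, where $a$ depends only on $\sigma$.

Say that a function with values in a Euclidean space *has cost* $B\ge1$ if, at every argument and for every $\delta\in(0,1]$, it can be estimated with root-mean-square error $\delta$ in $B\delta^{-3}$ units of work. The next lemma shows that each step of the recursion preserves the exponent $3$.

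**Lemma 1.**

*i)* Suppose that $G_1$ and $G_2$ have cost $B$, that $G_2$ is $C$-Lipschitz, and that the estimates of $G_1$ lie in the domain of $G_2$. Then $G_2\circ G_1$ has cost $CB$.

*ii)* If $G(\cdot,s')$ is bounded by $C$ and has cost $B$, then $\mathrm E[G(\cdot,s')\mid s]$ has cost $CB$.

*iii)* Let $f$ be a convex function on a compact convex set of diameter at most $C$, both depending on a parameter. Suppose that projecting onto the set takes $C$ units of work, that $f$ has a $C$-Lipschitz selection of subgradients with cost $B$, and that $f(z)\ge f(z^*)+|z-z^*|^2/C$ on the set. Then the minimizer $z^*$, as a function of the parameter, has cost $CB$, with estimates in the set.

**Proof:** See Appendix B.

**Proof of Theorem 1:** Suppose that $(\omega_T,p_T)$ has cost $B_T$ on $[1/H,H]\times\mathcal D\times S$. We may take $B_0=1$. By Proposition 1(*ii*) and Lemma 1(*ii*), the functions in (5) are $C$-Lipschitz and have cost $CB_T$.

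The first term of $\Phi$ equals $\langle\nu^{1/\sigma}\rangle^\sigma u(x+\langle y\rangle-k)-\langle\nu u(y)\rangle$. Its second derivative in $k$ is at most $-1/C$, and the other term of $\Phi$ is concave in $k$. Hence the maximizer $k(\nu)$ is $C$-Lipschitz, and by Lemma 1(*iii*) it has cost $CB_T$. It follows that $\Phi_\nu(\nu,k(\nu))$ is a $C$-Lipschitz selection of subgradients of $J$, with cost $CB_T$.

The set $\mathcal D_\mu$ is the union, over $\lambda\in[1,\Gamma]$, of the boxes $\prod_j[\max\{\mu^j,\lambda\},\Gamma\lambda]$. The squared distance from a point to such a box is piecewise quadratic in $\lambda$, with $O(N)$ pieces. Sorting the breakpoints gives the projection onto $\mathcal D_\mu$ in $O(1)$ units of work.

By (6) and Lemma 1(*iii*), $\mu_1$ has cost $CB_T$. So do $k_1$, $c_0$, $\omega_{T+1}$, $p_{T+1}$ and $W_{T+1}=\langle\mu\omega_{T+1}\rangle$. Homogeneity removes the normalization $\min_j\mu^j=1$ at the price of another factor $C$. Thus $B_T\le C^T$. By Proposition 1(*i*), a horizon $T=\lceil C\log(2/\varepsilon)\rceil$ is enough. ■

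We call an economy *explicit* if it satisfies **A1**–**A4**, $F$ is affine in $k$, and all its data are listed as rational numbers, including the transition matrix and $(x,\mu,s)$. Its *size* $n$ is the length of this list in bits plus $H$.

**Corollary to Theorem 1.** The value of an explicit economy can be computed to within $\varepsilon$, deterministically, in space polynomial in $n+\log(1/\varepsilon)$.

**Proof:** Run the same recursion, computing each expectation as a sum over $S$. To deliver accuracy $\delta$, each part of Lemma 1 needs its inputs only to accuracy $\delta/C$. By Proposition 1(*ii*), the normalized arguments of recursive calls can also be rounded to that accuracy. The recursion has depth $O(T)$, so numbers with $O(T\log C+\log(N/\varepsilon))$ bits of precision suffice. Each level stores $O(N)$ numbers and a few counters. ■

## 4 Intractability at every discount factor

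**Theorem 2 (PSPACE-completeness).** Fix rational numbers $\sigma>1$ and $\beta\in(0,1)$. The input is an explicit economy with these parameters and a rational $v$, with the promise that either $W\le v$ or $W\ge v+1/H$. Deciding which case holds is PSPACE-complete, with $H$ counted in unary. Hardness holds for equal Pareto weights, and with the ratio between any two endowments in the same state bounded by a constant that depends only on $\beta$ and $\sigma$.

In particular, unless PSPACE = BPP, no randomized algorithm approximates the value of explicit economies in time polynomial in $n$ and $1/\varepsilon$.

A *contract of size* $L$ is a Boolean circuit with at most $L$ gates that is applied once per period. It maps the current shock and a memory string, initially zero, to consumptions, investment and a new memory string. Its numerical outputs are binary fixed-point numbers with $c>0$ and $k\in[0,\bar k]$. The contract is *$\varepsilon$-optimal* if the resource and participation constraints hold to within $\varepsilon$ at every history and $\langle\mu w_0\rangle\ge W-\varepsilon$.

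The class MA consists of the problems whose positive instances have polynomial-length proofs that can be checked in randomized polynomial time (see Arora and Barak (2009)).

**Theorem 3 (No short contracts).** Fix $\sigma$ and $\beta$ as in Theorem 2. Suppose that, for some polynomial, every explicit economy of size $n$ with these parameters has a $(1/n)$-optimal contract whose size is bounded by that polynomial in $n$. Then PSPACE = MA.

Theorem 3 allows a different contract for each economy and unlimited time to find it. Both theorems are proved in Appendix D by means of the following construction.

### 4.1 A verification game

A *verification game* has dates $0,\dots,T-1$ and independent uniform *challenges* $r_1,\dots,r_{T-1}$ from a finite set. It has two further ingredients.

- Each *variable* $j$ has a date $t(j)$ and a reward $g_j\in\{0,1\}$ determined by the challenge of that date. The total $G=\sum_jg_j$ is not random.
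- Each *test* $i$ has a date $t(i)$, a nonempty set $I_i$ of variables dated $t(i)$ or $t(i)-1$, and a bound $a_i\in\{1,\dots,5\}$. Every date has a test.

A *strategy* gives each variable a real value $z_j$ that depends on the challenges up to $t(j)$. Write $z(I)=\sum_{j\in I}z_j$. The strategy *passes* if $z(I_i)\le a_i$ for all tests and all challenges.

**Proposition 2.** From a quantified Boolean formula $\varphi$ one can compute in polynomial time a verification game, an integer $Z\le G$, and an inverse-polynomial rational $\theta\in(0,1)$ with the following properties.

*i)* If $\varphi$ is true, some passing strategy with values in $\{0,1\}$ satisfies $\sum_jz_j=\sum_jg_jz_j=Z$ for all challenges.

*ii)* If $\varphi$ is false, there are $\pi_i\in[0,1]$, each depending on the challenges up to $t(i)$, such that

$$\mathrm E\Big[\sum_{i:\,j\in I_i}\pi_i\ \Big|\ r_1,\dots,r_{t(j)}\Big]=g_j\ \text{ for all }j,\qquad \mathrm E\sum_ia_i\pi_i\le Z-\theta. \tag{7}$$

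**Proof:** See Appendix C.

### 4.2 The economy

Fix a rational $\alpha\in(0,1)$ such that $b=\alpha^\sigma$ is rational and $b\le\beta/2$. Thus $u'(\alpha)=1/b$. Let $\upsilon=u(2)-u(1)\in(0,1)$. Let $m$ bound the numbers of variables and of tests, and put $\bar A=4m^2$ and $X=(T+1)(\bar A+m)$.

Choose positive rationals $\epsilon$, $\zeta$, $\chi$, an integer $D>X/\alpha$ and a positive rational $A_0$, in this order, with $\chi\le1$ and $\chi^\sigma$ rational, so that

$$(3Z+5)\epsilon\le\upsilon\theta,\qquad(2T+2)X\zeta\le\epsilon^2, \tag{8}$$

$$(1+\bar A\chi^{\sigma-1}/b^3)^\sigma\le1+\zeta,\qquad(1-X/(\alpha D))^{-\sigma}\le1+\zeta, \tag{9}$$

$$\Lambda A_0\le\epsilon^2,\qquad\text{where }\ \Lambda=\frac{(T+1)\bar P}{1-\beta},\quad \bar P=2\Big(\frac{2}{b^2\chi}\Big)^\sigma. \tag{10}$$

Since $\beta$ and $\sigma>1$ are fixed, these numbers can be chosen in polynomial time, with polynomially bounded values and reciprocals.

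*Agents.* There is one agent for each variable, and there are two groups, 0 and 1, of $D$ *lenders* each. All Pareto weights equal one. The *age* of variable $j$ at date $t$ is $t-t(j)$.

*Shocks.* There are *main* states dated $0,\dots,T$, *crisis* states, and one absorbing state. The economy starts in the main state of date $0$. A main state of date $t\ge1$ shows the challenge $r_t$, if $t<T$, and a test $i$ drawn independently and uniformly from the $m_t$ tests dated $t-1$. From a main state of date $t$ the chain moves as follows.

- If $t<T$, it moves to a main state of date $t+1$ with probability $b/\beta$.
- If $t\ge1$, it moves to a crisis $(i,j)$, with $j$ uniform in $I_i$, with probability $b/\beta$.
- With the remaining probability it is absorbed.

It is also absorbed after every crisis. When test $i$ is shown, each $j\in I_i$ has an age $e_{ij}\in\{1,2\}$.

*Endowments.* In a main state, variable $j$ has endowment $1+g_j$ at age $0$, $\alpha^e$ at ages $e=1,2$, and $1$ otherwise. The group whose number is $t$ modulo 2 is the *paying* group and has endowment $1$. The other, *receiving*, group has endowment $\alpha$, except at date $0$, when it has $1$. In crisis $(i,j)$, agent $j$ has $\chi$ and everyone else has $2\chi/b^2$. In the absorbing state everyone has $1$. No ratio of endowments within a state exceeds $2/b^2$.

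*Technology.* Let $\bar k=1$ and $F(k,s)=A(s)/N+R(s)k$, with initial output $x=\bar A/N$. We set $A=\bar A$ in main states and $A=A_0$ elsewhere. The return $R$ is zero except in crises, where

$$R_{ij}=\frac{\chi^\sigma}{b^{1+e_{ij}}\,(1+\epsilon a_i/|I_i|)}. \tag{11}$$

**Proposition 3.** Let $U=(T+1)\bar A+(1-\upsilon)G-\upsilon\epsilon Z+(3Z+1)\epsilon^2$. If $\varphi$ is true, then $NW\le U$. If $\varphi$ is false, then $NW\ge U+3\epsilon^2$.

**Proof:** See Appendix D.

## 5 Related work

The theory following Marcet and Marimon (2019) has mainly asked when a functional equation in Pareto weights gives the right answer. Examples are Pavoni, Sleet and Messner (2018), Bloise and Siconolfi (2022), and Shen, Kübler and Zhou (2025).

We do not use the contraction of modulus $\beta$ stated in Theorem 3(*iii*) of Marcet and Marimon (2019). Their norm is taken over the unit ball of weights, which $\mu+\gamma$ can leave. The remark in Appendix D shows that $W-W_T$ is not bounded by $\beta^T$ times a polynomial in $n$. The chain of loans responsible for this goes back to Samuelson (1958) and Townsend (1980). Alvarez and Jermann (2000) explain the role of implied interest rates under limited enforcement.

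Chow and Tsitsiklis (1989) established a curse of dimensionality for general dynamic programs. Rust (1997) broke it by randomization for finite action sets, under conditions on transition densities that Bray (2022) showed to be restrictive. For finite action sets, the sampling method of Kearns, Mansour and Ng (2002) is quasi-polynomial in $1/\varepsilon$, and that of Beck, Jentzen, Kleinberg and Kruse (2025) is polynomial. The latter is the closest precedent for Theorem 1.

For continuous convex decisions, Lan and Zhou (2021) obtain a power of $1/\varepsilon$ that grows with the horizon. Cetin, Chen and Goldberg (2025) remove the exponential dependence on the horizon in stochastic packing, at a cost exponential in a power of $1/\varepsilon$. Gan and Majumdar (2025) treat incentive constraints in finite stochastic games. Their general algorithm is exponential in the number of agents, with an improvement for turn-based games at constant accuracy.

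Lemma 1(*ii*) is the multilevel Monte Carlo method of Heinrich (2001) and Giles (2008). Asi et al. (2021) combine it with convex optimization, and Syed and Wang (2023) apply it to nested expectations. Proposition 1 is what allows it to be used through an unbounded number of saddle-point problems.

PSPACE-hardness is known for discrete sequential decisions (Papadimitriou (1985), Papadimitriou, Pollner, Saberi and Wajc (2021)) and for multistage programs in which decisions affect probabilities (Dyer and Stougie (2006)). Two-stage linear programs are #P-hard at high accuracy (Hanasusanto, Kuhn and Wiesemann (2016)). Theorem 2 concerns a concave problem with exogenous shocks, strictly feasible constraints, modest accuracy and a fixed discount factor.

The protocol in Appendix C is due to Lund, Fortnow, Karloff and Nisan (1992) and Shamir (1992), in the form given by Shen (1992). Our contribution is its implementation by participation constraints and one capital good. The view of contracts as algorithms, which underlies Theorem 3, appears in Anderlini and Felli (1994).

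## 6 Concluding remarks

In the model studied here, adding agents and shocks while keeping the range of the data fixed raises the cost of a solution almost linearly. Allowing a polynomial range makes the problem PSPACE-complete, even when agents are very impatient. Both conclusions come from the multiplier formulation. The weights give a well-conditioned recursion, and their growth can undo discounting.

These are worst-case results. The exponent in Theorem 1 is large, and we make no claim about the algorithm's practical speed. The hard economies use capital, deep aggregate crises and a small margin of interiority. We have not settled whether exchange economies with polynomial range are also hard, or whether Theorem 2 holds for logarithmic utility.

## APPENDIX

### Appendix A. Proof of Proposition 1

**Step 1: bounds.** Since $u<0$, every feasible plan, at any horizon, satisfies $0\le w_t\le M$ and $u(c_t)\ge-M$. Hence $c_t\ge\underline c$. The plan $c_t=y_t+1/H$, $k_{t+1}=0$ gives each agent a surplus per period of at least

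$$\eta=u(H+1/H)-u(H)\ge1/C.$$

Fix $1\le T<\infty$ and $\mu\in\mathcal D$. The problem is a finite concave program with a compact feasible set, and it satisfies Slater's condition. Optimal consumption is unique. The resource constraints bind, so investment is unique as well.

By the Kuhn–Tucker theorem there are $\gamma_t\ge0$, with $\gamma_tw_t=0$, and $p\ge0$ such that the optimum maximizes

$$\mathcal L=\mathrm E\sum_{t<T}\beta^t\big\langle\mu_{t+1}[u(c_t)-u(y_t)]\big\rangle+p\,(x+\langle y_0\rangle-\langle c_0\rangle-k_1)$$

subject to the remaining constraints in (2). In particular, $\mu_{t+1}^ju'(c_t^j)$ does not depend on $j$, and it equals $p$ at date $0$.

If $\gamma_t^j>0$, then $w_t^j=0$, and so $c_t^j\le y_t^j\le H$. In that case

$$\mu_{t+1}^j/\mu_{t+1}^i=(c_t^j/c_t^i)^\sigma\le\Gamma\qquad\text{for every }i.$$

If $\gamma_t^j=0$, this ratio does not increase at date $t$. By induction, all ratios of weights are at most $\Gamma$. Since $\langle c_t\rangle\le2H$, it follows that $c_t\le C$.

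Write $\omega=w_0$. We have $\langle\mu\omega\rangle\ge\eta$, and hence $\langle\omega\rangle\ge1/C$. Some agent therefore has $\gamma_0^j=0$, which gives

$$\max_j\mu_1^j\le\Gamma\max_j\mu^j\le\Gamma^2\min_j\mu^j. \tag{12}$$

Complementary slackness gives $\langle\mu\omega\rangle=\langle\mu_1\omega\rangle$, so

$$p=\frac{\langle\mu\omega\rangle}{\langle\omega c_0^\sigma\rangle},\qquad\mu_1=p\,c_0^\sigma. \tag{13}$$

The denominator is at least $1/C$. Thus $p$ and $\mu_1$ are unique, bounded by $C$, and $C$-Lipschitz functions of $(\mu,\omega,c_0)$.

**Step 2: proof of (*ii*).** Compare the solutions at $(x,\mu)$ and $(x',\mu')$, and put $d^2=\mathrm E\sum_t\beta^t|c_t-c_t'|^2$. By (4), the Lagrangian of the first problem, evaluated at the second solution, is at least $\langle\mu\omega'\rangle+p(x-x')$. The weights are at least one, and $u''\le-1/C$ on the relevant interval. Therefore

$$\langle\mu\omega'\rangle+p(x-x')+d^2/C\le\langle\mu\omega\rangle. \tag{14}$$

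Adding the symmetric inequality gives

$$d^2\le C\big(|\mu-\mu'|\,|\omega-\omega'|+|p-p'|\,|x-x'|\big).$$

We have $|c_0-c_0'|\le d$ and, by the Cauchy–Schwarz inequality, $|\omega-\omega'|\le Cd$. By (13), $|p-p'|\le C(|\mu-\mu'|+d)$. Substituting these bounds and solving the quadratic inequality yields

$$d\le C(|\mu-\mu'|+|x-x'|).$$

This proves the Lipschitz claims. The feasible set does not depend on $\mu$, so $\omega$ is a subgradient. Inequality (14) with $\mu'=\mu$ shows that $p$ is a supergradient in $x$. Since it is continuous, it is the derivative.

**Step 3: proof of (*iii*).** Take the solution with horizon $T+1$. By (12), $\mu_1\in\mathcal D_\mu$, and by Step 1, $k_1\in I$.

The number $\Phi(\nu,k)$ is the largest $\langle\nu w_0\rangle$ among plans that invest $k$ at date $0$ and satisfy every constraint except participation at date $0$. For such plans, (4) gives $\langle\mu_1w_0\rangle\le\mathcal L\le W_{T+1}$, with equality at the optimum. Hence

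$$J(\mu_1)=\Phi(\mu_1,k_1)=W_{T+1},$$

and the continuation of the optimum solves the $T$-period problems with weights $\mu_1$. This gives the formulas for $c_0$, $\omega_{T+1}$ and $p_{T+1}$.

For $\nu\in\mathcal D_\mu$, put $\hat c=c(\nu,k_1)$ and $\kappa=\langle(\nu-\mu)\omega\rangle\in[0,C]$. Replace $c_0$ by $\hat c$ and keep the rest of the optimal plan. The vector $\hat c$ lies in $[1/C,C]^N$ and maximizes $\langle\nu u(c)\rangle$ among vectors with the same mean as $c_0$. Consequently

$$J(\nu)\ge\langle\nu\omega\rangle+\big\langle\nu[u(\hat c)-u(c_0)]\big\rangle\ge J(\mu_1)+\kappa+|\hat c-c_0|^2/C.$$

Since $\nu$ is proportional to $\hat c^\sigma$,

$$\nu=\frac{\langle\mu\omega\rangle+\kappa}{\langle\omega\hat c^\sigma\rangle}\,\hat c^\sigma.$$

Comparison with (13) gives $|\nu-\mu_1|\le C(\kappa+|\hat c-c_0|)$. As $\kappa^2\le C\kappa$, inequality (6) follows.

**Step 4: proof of (*i*).** A finite-horizon plan followed by autarky is feasible for every longer horizon. Hence $W_T\le W_{T+1}\le W$.

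Conversely, take a feasible infinite plan. Put $\lambda_t=(1+\eta/M)^{t-T}$ for $t\le T$, and for $t<T$ define

$$\tilde c_t=(1-\lambda_t)c_t+\lambda_t(y_t+1/H),\qquad\tilde k_{t+1}=(1-\lambda_t)k_{t+1}.$$

Concavity and monotonicity of $F$, together with $\lambda_{t-1}\le\lambda_t$, give $\tilde x_t\ge(1-\lambda_t)x_t+\lambda_t/H$. Thus (2) holds.

We claim that the truncated surpluses satisfy $\tilde w_t\ge(1-\lambda_t)w_t$. This is true at $t=T$. If it is true at $t+1$, concavity of $u$ gives

$$\tilde w_t\ge(1-\lambda_t)w_t+\lambda_t\eta-\beta(\lambda_{t+1}-\lambda_t)\,\mathrm E_tw_{t+1}\ge(1-\lambda_t)w_t.$$

The new plan is therefore feasible, and $W-W_T\le\lambda_0W\le C(1-1/C)^T$.

For $T<T'$, strong concavity bounds the distance $d^2$ between the two optimal plans, extended by autarky, by $C(W_{T'}-W_T)$. Consumption therefore converges at every history. Investment converges too, because (2) binds. By bounded convergence the limit is feasible and attains $W$, and by strict concavity it is the unique optimum. Its $(c_0,k_1,\omega)$ are within $C(1-1/C)^T$ of those for horizon $T$.

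Finally, Slater's condition gives multipliers for the $N$ participation constraints of date $0$ in the infinite problem. They satisfy (13) for the same reasons as before, so the bound also holds for $\mu_1$. ■

### Appendix B. Proof of Lemma 1

*i)* Estimate $G_1$ to accuracy $\delta/(2C)$. At the resulting point, estimate $G_2$ to accuracy $\delta/2$.

*ii)* Put $\delta_i=2^{-i}$, and let $i^*$ be the first index with $\delta_{i^*}\le\delta/2$. Let $Y_0$ be an estimate of $G$, of accuracy $1$, at a random $s'$. For $i\ge1$, let $Y_i$ be the difference between estimates of accuracies $\delta_i$ and $\delta_{i-1}$ at a common random $s'$. Then $\mathrm E|Y_i|^2\le C_1\delta_i^2$ for some $C_1$ with $1\le C_1\le C$.

For each $i\le i^*$, average $\lceil28C_1(\delta_i/\delta)^{5/2}\rceil$ independent copies of $Y_i$, and add the averages. The means telescope, so the bias is at most $\delta/2$. Since $\sum_{i\le i^*}(\delta/\delta_i)^{1/2}<7$, the variance is at most $\delta^2/4$. The work is at most

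$$CB\sum_{i\le i^*}(\delta_i/\delta)^{5/2}\delta_i^{-3}\le CB\delta^{-3}.$$

*iii)* Let $L\in[1,C]$ be a Lipschitz constant for the selection $\nabla f$, and let $z^+$ be the projection of $z-\nabla f(z)/L$. Convexity, the quadratic upper bound on $f$ and the optimality condition for the projection give

$$f(z^+)-f(z^*)\le\tfrac L2\big(|z-z^*|^2-|z^+-z^*|^2\big)$$

(Beck and Teboulle (2009), Lemma 2.3). The growth condition then implies $|z^+-z^*|\le\rho|z-z^*|$, with $\rho=1-1/C$.

Put $\bar\rho=(1+\rho)/2$. At step $i$, use a subgradient estimate of accuracy $\bar\rho^{\,i}$. Projection is nonexpansive, so the root-mean-square errors satisfy $e_{i+1}\le\rho e_i+\bar\rho^{\,i}$. Hence $e_i\le C\bar\rho^{\,i}$. Stop when this bound reaches $\delta$. The work is at most $CB\sum_i\bar\rho^{\,-3i}\le CB\delta^{-3}$. ■

### Appendix C. Proof of Proposition 2

**Arithmetization.** Deciding a quantified Boolean formula with at most three literals per clause is PSPACE-complete (Stockmeyer and Meyer (1973)). We may assume that $\varphi$ has this form and that each Boolean variable occurs at most three times. To arrange the latter, replace the occurrences of each variable by new variables, quantify these existentially and innermost, and tie them to the original by a cycle of implications.

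Let the Boolean variables be $X_1,\dots,X_l$, in the order of quantification. For a polynomial $P$, write $P^0$ and $P^1$ for the results of setting $X_h=0$ and $X_h=1$. Define

$$\forall_hP=P^0P^1,\qquad\exists_hP=1-(1-P^0)(1-P^1),\qquad L_hP=(1-X_h)P^0+X_hP^1.$$

List the quantifiers in order, each followed by $L_1,\dots,L_l$. Then list, for each clause, multiplication by its polynomial $1-\prod(1-\text{literal})$. Call these operators $O_0,\dots,O_{T-1}$. Choose a prime $q\in[6T,12T]$, and over the field $\mathbb F_q$ put $P_T=1$ and $P_t=O_tP_{t+1}$.

Every $P_t$ has degree at most three in each variable. Indeed, this holds for products of clauses, it is preserved by each $L_h$, and quantifiers are applied only to multilinear polynomials. The operators act correctly at Boolean points, so $P_0$ is the constant $1$ if $\varphi$ is true and $0$ otherwise.

Let $h(t)$ be the index of the variable on which $O_t$ acts, using a dummy variable for clauses. Challenges are drawn from $\mathbb F_q$. Let $\xi_0=0$, and obtain $\xi_{t+1}$ from $\xi_t$ by setting coordinate $h(t)$ to $r_{t+1}$. The *honest message* $f_t$ is the univariate polynomial obtained from $P_{t+1}$ by fixing all coordinates other than $h(t)$ at $\xi_t$. It is determined by $r_1,\dots,r_t$.

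The definition of $O_t$ gives an explicit rule $\mathcal G_t(\xi,f)$, which reads $f(0)$, $f(1)$ and at most three coordinates of $\xi$, such that $\mathcal G_t(\xi_t,f_t)=P_t(\xi_t)$. Thus

$$\mathcal G_0(0,f_0)=P_0,\qquad\mathcal G_t(\xi_t,f_t)=f_{t-1}(r_t)\quad(1\le t<T),\qquad f_{T-1}=1. \tag{15}$$

**The game.** For $0<t<T-1$, let $\mathcal M_t$ contain all polynomials of degree at most three. Let $\mathcal M_0$ contain those with $\mathcal G_0(0,f)=1$, and let $\mathcal M_{T-1}=\{1\}$.

The variables of date $t$ form $t+1$ blocks. The *message block* is $\{(t,f):f\in\mathcal M_t\}$. For each $1\le\tau\le t$ there is a *record block* $\{(t,\tau,r):r\in\mathbb F_q\}$, which is *new* if $\tau=t$. All rewards equal one, except that $(t,t,r)$ has reward zero when $r\ne r_t$. Let $Z=T(T+1)/2$ be the number of blocks.

For $t\ge1$, let $\mathcal K_t$ consist of $t$ and the dates of the challenges that occupy the coordinates of $\xi_t$ read by $\mathcal G_t$. Thus $|\mathcal K_t|\le4$. The tests of date $t$ are the following.

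**(a)** $z(B)\le1$ for each block $B$ other than the new record block, and $z(t,t,r)\le1$ for each $r$.

**(b)** If $t<T-1$, then $z(B\setminus\{j\})\le1$ for each $j$ in the message block $B$.

**(c)** $z(t-1,\tau,r)+\sum_{r'\ne r}z(t,\tau,r')\le1$ for each $1\le\tau<t$ and each $r$.

**(d)** If $t\ge1$, there is one test for each $f\in\mathcal M_t$ and each list $(\rho_\tau)_{\tau\in\mathcal K_t}$ of field elements. Let $o$ be the value of $\mathcal G_t$ at $f$ when the challenges take the listed values. The test is

$$\sum_{f'\in\mathcal M_{t-1}:\,f'(\rho_t)\ne o}z(t-1,f')+z(t,f)+\sum_{\tau\in\mathcal K_t}z(t,\tau,\rho_\tau)\le1+|\mathcal K_t|.$$

There are polynomially many variables and tests.

**Proof of (*i*).** If $\varphi$ is true, then $f_t\in\mathcal M_t$ for all $t$. Set $z=1$ on the variables $(t,f_t)$ and $(t,\tau,r_\tau)$, and $z=0$ elsewhere. Tests (a)–(c) hold. A test (d) could fail only if the listed values were the actual challenges, $f=f_t$, and $f_{t-1}(r_t)\ne o$. This is excluded by (15).

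**Proof of (*ii*).** Suppose that $\varphi$ is false. Then $f_0\notin\mathcal M_0$, while $f_t\in\mathcal M_t$ for $t\ge1$. Take a passing strategy, whose values may be negative.

By (a), each block has a nonnegative deficit $d(B)=1-\sum_{j\in B}g_jz_j$. The sum of the deficits is $\Delta=Z-\sum_jg_jz_j$. Put

$$\ell_t=\sum_{f\in\mathcal M_t\setminus\{f_t\}}z(t,f).$$

Then $\ell_0\ge1-\Delta$ and $\ell_{T-1}=0$.

By (c) and induction on $t$, the shortfall $1-z(t,\tau,r_\tau)$ is at most the sum of the deficits of the blocks that record challenge $\tau$. For $t\ge1$, the shortfall $1-z(t,f_t)$ equals $\ell_t$ plus the deficit of the message block. Apply (d) to $f_t$ and the actual challenges. By (15),

$$\sum_{f'\in\mathcal M_{t-1}:\,f'(r_t)\ne f_{t-1}(r_t)}z(t-1,f')\le\ell_t+\Delta. \tag{16}$$

Each $f'\ne f_{t-1}$ appears on the left of (16) with conditional probability in $[1-3/q,1]$, given the earlier challenges. There are at most $q^4$ such $f'$, and by (b) each satisfies $z(t-1,f')\ge-d(B)$, where $B$ is its block. Taking expectations gives

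$$\mathrm E\ell_t\ge(1-3/q)\,\mathrm E\ell_{t-1}-4q^3\,\mathrm E\Delta.$$

Iterating, and using $(1-3/q)^{T-1}\ge1/2$, we obtain $0\ge1/2-4q^3T\,\mathrm E\Delta$. With $\theta=1/(8q^3T)$, every passing strategy therefore satisfies $\mathrm E\sum_jg_jz_j\le Z-\theta$.

Now take any strategy $z$. Order the variables consistently with their dates, and attach each test to its last variable. In this order, let $\tilde z_j$ be the largest number not exceeding $z_j$ that satisfies the tests attached to $j$, given the earlier values of $\tilde z$. Then $\tilde z$ is a passing strategy.

If $\tilde z_j<z_j$, some test $i$ attached to $j$ is tight for $\tilde z$, and $z_j-\tilde z_j\le z(I_i)-a_i$. Different variables use different tests. Hence

$$\mathrm E\Big[\sum_jg_jz_j-\sum_i\big(z(I_i)-a_i\big)_+\Big]\le Z-\theta\qquad\text{for every strategy }z.$$

Write each positive part as a maximum over $\pi_i\in[0,1]$. Finite-dimensional linear programming duality gives a single family $\pi$, with $\pi_i$ depending on the challenges up to $t(i)$, such that

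$$\mathrm E\Big[\sum_jg_jz_j-\sum_i\pi_i\big(z(I_i)-a_i\big)\Big]\le Z-\theta\qquad\text{for every }z.$$

This affine function of the unrestricted strategy $z$ is bounded above, so its linear part vanishes. That fact and the bound on its constant term are exactly (7). ■

### Appendix D. Proofs of Proposition 3 and Theorems 2 and 3

Write $\mathrm E'$ for expectation conditional on the chain remaining in main states through date $T$. Under $\mathrm E'$ the challenges and the displayed tests are independent and uniform. The probability of reaching a main state of date $t$, multiplied by $\beta^t$, is $b^t$. Put $U_0=U-(3Z+1)\epsilon^2$.

**Proof of Proposition 3, Part I ($\varphi$ false).** We construct a feasible plan from the numbers $\pi_i$ in (7). Agents consume their endowments except as specified below.

*Variables and investment.* In a main state, each variable of age $0$ consumes $1$ and hands over $g_j$. Total investment is $K_0=0$ at date $0$. When test $i$ is shown at date $t$, it is

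$$K_t=(1+\zeta)\,\upsilon\,m_t\,(|I_i|+\epsilon a_i)\,\pi_i\le\bar A\le N\bar k.$$

There is no investment outside main states. In crisis $(i,j)$, agent $j$ receives the whole return $R_{ij}K_t$.

This return is at most $\bar A\chi^\sigma/b^3$. By (9), the agent's marginal utility stays above $\chi^{-\sigma}/(1+\zeta)$. By (11), his utility gain is at least $\upsilon m_t|I_i|\pi_i/b^{1+e_{ij}}$.

Seen from age $0$, the discounted probability of this crisis is $b^{1+e_{ij}}/(m_t|I_i|)$, independently of the challenges. By (7), his expected discounted gain is at least $\upsilon g_j$. This equals his sacrifice $u(1+g_j)-u(1)$. He makes no other sacrifice, so all his participation constraints hold.

*Lenders.* In a main state of date $t$, the goods left over are

$$B_t=\bar A+\sum_{t(j)=t}g_j-K_t\in[0,\bar A+m].$$

Define loans by $L_T=0$ and $L_t=(1+\zeta)^{-2}\,\mathrm E_t'[B_{t+1}+L_{t+1}]$. The paying group gives up $L_t$ and the receiving group obtains $B_t+L_t$, in equal shares. The resource constraints hold, and $B_t+L_t\le X$.

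By (9), a member of the paying group loses at most $(1+\zeta)L_t/D$ in utility. If another main state follows, he belongs to the receiving group. His expected discounted gain from that is at least

$$\frac{b\,u'(\alpha)}{(1+\zeta)D}\,\mathrm E_t'[B_{t+1}+L_{t+1}]=(1+\zeta)L_t/D.$$

Thus every loan has a nonnegative surplus when it is made. A lender's surplus at any history is the gain from any current receipt plus the discounted surpluses of his current and future loans. His participation constraints therefore hold.

*Value.* Total surplus is at least the gain from the receipts of date $0$. By (9),

$$NW\ge\frac{B_0+L_0}{1+\zeta}\ge(1+\zeta)^{-(2T+1)}\,\mathrm E'\sum_tB_t\ge\mathrm E'\sum_tB_t-(2T+1)\zeta X.$$

Summing the equalities in (7) gives $\mathrm E\sum_i|I_i|\pi_i=G$. Since $G+Z\le2m\le X$,

$$\mathrm E'\sum_tK_t\le\upsilon G+\upsilon\epsilon(Z-\theta)+\zeta X.$$

By (8), $NW\ge U_0+\upsilon\epsilon\theta-\epsilon^2\ge U+3\epsilon^2$. ■

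**Proof of Proposition 3, Part II ($\varphi$ true).** Define

$$\psi(\nu,p,y)=\max_{c>0}\ \{\nu[u(c)-u(y)]-p(c-y)\}\ \ge0.$$

This vanishes when $\nu u'(y)=p$. Take bounded, adapted, nondecreasing weights starting from $\mu_0=1$, and bounded, adapted, positive prices with

$$p_t\ge\beta\,\mathrm E_t[R(s_{t+1})p_{t+1}]. \tag{17}$$

For every feasible plan, (4) and the resource constraints give

$$\sum_jw_0^j\le\mathrm E\sum_t\beta^t\Big[p_tA(s_t)+\sum_j\psi(\mu_{t+1}^j,p_t,y_t^j)\Big]. \tag{18}$$

The terms involving investment have been dropped, since (17) makes their sum nonpositive.

Let $z$ be the strategy in Proposition 2(*i*). We choose the prices $p_t$ and the updated weights $\mu_{t+1}$ as follows.

- In a main state of date $t$, the price is $b^{-t}$. A variable of age $0$, $1$ or $2$ has weight $b^{-t(j)}(1+\epsilon z_j)$. For $t\ge1$, receiving lenders have weight $b^{-(t-1)}$. Everyone else has weight $b^{-t}$.
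- In crisis $(i,j)$, agent $j$ keeps his weight, say $\nu$. The price is $\nu\chi^{-\sigma}$, and every other agent has weight $\nu(2/b^2)^\sigma$.
- In the absorbing state, the price and all weights equal $\bar Pb^{-t}$, where $t$ is the date of the last main state.

The weights are nondecreasing. This is immediate along main states, because $b\le1/2$ and $\epsilon\le1$. In a crisis following date $t$ we have $b^{2-t}\le\nu\le2b^{-t}$, so the other agents' new weights lie between $2b^{-t}$ and $\bar Pb^{-t}$.

Condition (17) is nontrivial only when a test $i$ is shown. By (11), its right side then equals

$$b^{-t}\,\frac{1+\epsilon z(I_i)/|I_i|}{1+\epsilon a_i/|I_i|}.$$

This is at most $b^{-t}$ because $z$ passes the test.

We now evaluate (18). The terms $\psi$ vanish except for variables of ages $0$, $1$ and $2$ in main states. The maximizer defining $\psi(1+\epsilon,1,1)$ lies in $[1,1+\epsilon]$, and $u(c)-u(1)\le c-1$. Hence $\psi(1+\epsilon z_j,1,1)\le\epsilon^2z_j$.

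After multiplication by $b^t$, the term at age $e=1,2$ is

$$\psi(b^e(1+\epsilon z_j),1,\alpha^e)=\alpha^e\psi(1+\epsilon z_j,1,1)\le\epsilon^2z_j.$$

The term at age $0$ is

$$\psi(1+\epsilon z_j,1,1+g_j)\le\epsilon^2z_j+g_j-(1+\epsilon z_j)\upsilon g_j.$$

Main states therefore contribute at most

$$(T+1)\bar A+(1-\upsilon)G-\upsilon\epsilon Z+3Z\epsilon^2=U_0+3Z\epsilon^2.$$

Among the other histories, those whose last main date is $t$ have total discounted probability at most $b^t/(1-\beta)$ and prices at most $\bar Pb^{-t}$. By (10), all other histories contribute at most $\Lambda A_0\le\epsilon^2$. Thus $NW\le U$. ■

**Proof of Theorem 2:** Membership in PSPACE follows from the Corollary to Theorem 1.

For hardness, compute a rational $v$ with $U\le Nv\le U+\epsilon^2$. Choose a polynomially bounded $H\ge N/\epsilon^2$ for which **A4** holds. By Proposition 3, $W\le v$ if $\varphi$ is true, and $W\ge v+1/H$ if it is false. The economy has polynomially many agents and states, equal weights, and endowment ratios of at most $2/b^2$ within each state. ■

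**Proof of Theorem 3:** We show that, under the hypothesis, falsity of $\varphi$ has an MA proof. This suffices because PSPACE is closed under complement and contains MA.

Build the economy, $v$ and $H$ as above. Any contract that meets the constraints to within $1$ has $u(c_t)\ge-M-1$ and $c_t\le N(2H+1)$. The verifier receives a circuit. It clips the consumptions to a fixed interval containing this range, with polynomially bounded endpoints and reciprocals, and it clips investment to $[0,1]$. All utilities are then polynomially bounded.

Define the violation at a history by

$$\mathcal V_t=\langle(-w_t)_+\rangle+\big(\langle c_t\rangle+k_{t+1}-\langle y_t\rangle-x_t\big)_+.$$

Sample a history as follows. Choose $t$ uniformly from $\{0,\dots,T\}$, and draw the history up to $t$ conditional on its consisting of main states. Then run the chain for $i\ge0$ further periods with probability $(1-\beta)\beta^i$. Call this distribution $Q$.

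A history whose last main date is $t$ has $Q$-probability at least $(1-\beta)b^{-t}/(T+1)$ times its discounted probability. At that history, the prices and weight increments of Part II are at most $\bar Pb^{-t}$. If $\varphi$ is true, repeating the derivation of (18) with the violations retained gives

$$\langle w_0\rangle-\Lambda\,\mathrm E_Q\mathcal V\le v \tag{19}$$

for every submitted circuit.

Suppose instead that $\varphi$ is false. Declaring a larger range increases the size $n$ without changing the economy. We can therefore take $n\ge2H(1+2\Lambda)$, still polynomially bounded. By hypothesis there is a $(1/n)$-optimal contract of polynomial size. Clipping leaves it unchanged, and it makes the left side of (19) at least $v+1/(2H)$.

The verifier can estimate the left side of (19) to within $1/(8H)$, with high probability, in polynomial time. It draws polynomially many histories from $Q$. At each of them, and at the initial history, it estimates $w_t$ from polynomially many simulated continuations. Geometric tails are cut off after polynomially many periods. All summands are polynomially bounded and the positive part is Lipschitz, so Hoeffding's inequality and a union bound give the stated accuracy. The verifier accepts if its estimate exceeds $v+1/(4H)$. ■

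**Remark.** Let $\varphi$ be true. The loans of Part I alone, with $B_t=\bar A$, give $NW\ge(T+1)\bar A-\epsilon^2$. The bound of Part II, restricted to dates before $T$, gives $NW_T\le T\bar A+G+(3Z+1)\epsilon^2$. Hence $W-W_T\ge1/N$, although the economy has size polynomial in $T$. This conclusion uses no complexity assumption.
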